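# THE EXACT TRAPPING THRESHOLD OF INEXACT NEWTON METHODS FOR HOLOMORPHIC SYSTEMS IN THE EUCLIDEAN NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inexact Newton method for $F(x)=0$ may take any step whose relative residual in the Newton equations is at most $\eta<1$. Near a nonsingular root, all choices of steps converge. Far from a root, all choices may fail, because the iterates may be confined to a *trap*: a compact set, free of roots and singular Jacobians, which no admissible step can leave. For entire maps $F:\mathbb C^n\to\mathbb C^n$, $n\ge2$, and the Euclidean norm, we prove that a system with a trap exists if and only if $\eta<\theta_n$. The constants $\theta_n$ are explicit algebraic numbers, with $\theta_2\approx0.420$ and $\theta_n\to1/\sqrt2$ from below. The examples are polynomial and stable under perturbation. If $\theta_n\le\eta<1$, the roots are nonsingular and the residuals are drawn uniformly at random, then almost every bounded sequence of iterates converges to a root. In every norm on $\mathbb C^n$ the threshold is at most $1-1/(3n)$, and in the maximum norm it tends to one. For real systems in two unknowns, traps exist for every $\eta<1$.

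## 1. Introduction.

Let $F:\mathbb C^n\to\mathbb C^n$, $n\ge2$, be an entire mapping, for instance a polynomial one, and suppose that a solution of $F(x)=0$ is wanted. Write

$$L_x(y)\equiv F(x)+F'(x)(y-x)$$

for the linear model at $x$. The inexact Newton methods of Dembo, Eisenstat and Steihaug [1] pass from $x_k$ to any point $x_{k+1}$ for which

$$\|L_{x_k}(x_{k+1})\|\le\eta_k\|F(x_k)\|.\tag{1.1}$$

Throughout, $\eta_k\le\eta$ for a fixed $\eta\in(0,1)$. The basic convergence result [1, Thm. 2.3] states that, if $x^*$ is a root and $F'(x^*)$ is nonsingular, then *every* such sequence which starts close enough to $x^*$ converges to $x^*$.

How much of this survives when the initial guess is poor? The word "every" must be given up, since (1.1) allows Newton's method, which can have attracting cycles. But (1.1) leaves the residual free, so one may still hope that *some* choice of residuals succeeds. For this purpose a large forcing term is an advantage. We determine how large it must be to rule out the following obstruction.

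DEFINITION. A point $x$ is *regular* if $F(x)\ne0$ and $\det F'(x)\neq0$. Its set of admissible successors is

$$D(x)\equiv\{y:\|L_x(y)\|\le\eta\|F(x)\|\}.$$

A *trap* for $\eta$ is a nonempty compact set $K$ of regular points such that $D(x)\subset K$ for all $x\in K$.

A trap has nonempty interior. From any of its points, every method satisfying (1.1) runs forever, with bounded iterates and uniformly nonsingular Jacobians, and stays away from the roots. This includes methods which use randomness, memory or complete knowledge of $F$.

Let $\sigma=\sigma_n$ be the positive solution of

$$\sigma^{n+1}(n+\sigma)^{n-1}=(n+1)^{n+1},\tag{1.2}$$

and set

$$\theta_n\equiv\left[\frac{n}{(n+\sigma)(1+\sigma)}\right]^{1/2}.\tag{1.3}$$

Our main result is that, *in the Euclidean norm, some entire map of $\mathbb C^n$ has a trap for $\eta$ if and only if $\eta<\theta_n$.* Equation (1.2) gives $1<\sigma<(n+1)^{2/(n+1)}$, so that $\theta_n<1/\sqrt2$ and $\theta_n\to1/\sqrt2$. Some rounded values follow.

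| $n$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| $\theta_n$ | 0.420 | 0.470 | 0.503 | 0.591 | 0.687 |

The closest earlier result is that of Sumi [12, Thm. 1.4(III)] for a polynomial $g$ of degree at least two in one variable. There (1.1) describes the relaxed steps $x-h\,g(x)/g'(x)$ with $|h-1|\le\eta$. Sumi showed that, if $\frac12<\eta<1$ and $h$ is drawn uniformly from this disc at each step, then the iterates converge almost surely to a root from every noncritical starting point. We know of no published counterpart for systems. For a system, $D(x)$ is an ellipsoid of uncontrolled shape, which changes with $x$, and this is why the threshold depends on $n$.

In § 2, we construct polynomial systems with traps for all $\eta<\theta_n$. In § 3, we prove that there are no traps for $\eta\ge\theta_n$. Both sections also treat other norms. In § 4, we apply the results to methods with random residuals. The appendix shows that the complex setting is essential.

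We write $B$ for the closed unit ball of the norm, $\Delta$ for the closed unit disc in $\mathbb C$, and $e_j$ for the coordinate vectors. All norms on $\mathbb C^n$ are complex norms.

## 2. Traps below the threshold.

In this section, we build a cycle of disjoint affine images of $B$. On each of them we prescribe an affine map whose admissible steps all land in the next. The sets are arranged so that a single polynomial map can imitate all of these affine maps.

LEMMA 2.1 (cf. Kallin [8]). *Let $X,Y\subset\mathbb C^n$ be compact sets which are strictly separated by a real hyperplane, and let $G,H$ be polynomial maps. Then there are polynomial maps which converge uniformly, together with their first derivatives, to $G$ on $X$ and to $H$ on $Y$.*

*Proof.* Some complex linear form $\lambda$ maps $X$ and $Y$ into the interiors of two disjoint closed discs. By Runge's theorem, there are polynomials $\pi_k$ which tend uniformly to $1$ on the first disc and to $0$ on the second. Their derivatives tend to $0$ uniformly on $\lambda(X\cup Y)$. Take $(\pi_k\circ\lambda)G+(1-\pi_k\circ\lambda)H$. Q.E.D.

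LEMMA 2.2. *Let the norm be the Euclidean norm or the maximum norm. Assume that $a>0$, $b\ge1$ and $c>1+a$ satisfy $1<ab^{n-1}\le2$ and*

$$\eta\,\|(c+az_1,bz_2,\dots,bz_n)\|<1\quad\text{for all }z\in B.\tag{2.1}$$

*Then there is a polynomial map $F$ which has at least one root, only nonsingular roots, and a trap $K$ for $\eta$. The set $K$ is also a trap for every entire map whose values and first derivatives on $K$ are sufficiently close to those of $F$.*

*Proof.* We first construct an infinite chain of sets. Let $g_j$ be the affine map which replaces $z_j$ by $c+az_j$ and multiplies the other coordinates by $b$. With $j(i)\equiv1+(i\bmod n)$, define

$$\psi_0(x)\equiv x,\qquad\psi_{i+1}\equiv g_{j(i)}\circ\psi_i,\qquad E_i\equiv\{x:\|\psi_i(x)\|\le1\}.$$

By (2.1) and the symmetry of the norm,

$$\eta\|\psi_{i+1}(x)\|<1\quad\text{for }x\in E_i.\tag{2.2}$$

Fix $i$ and let $j=j(i)$. Each of $g_1,\dots,g_n$ maps the half-space $\{\operatorname{Re}z_j>1\}$ into itself, and this half-space misses $B$. Hence

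$$\operatorname{Re}[\psi_{i+1}(x)]_j\le1\ \text{ on }\bigcup_{l>i}E_l,\qquad\operatorname{Re}[\psi_{i+1}(x)]_j\ge c-a>1\ \text{ on }E_i.\tag{2.3}$$

Thus a hyperplane strictly separates each set from all of the later ones.

Let $\gamma\equiv ab^{n-1}$. The linear part of $\psi_n$ is $\gamma I$, and $\psi_{i+n}=\psi_i\circ\psi_n$. Therefore $E_{i+n}$ is obtained by shrinking $E_i$ by the factor $1/\gamma$ about the fixed point $w$ of $\psi_n$, and the sets $E_i$ converge to $w$. Since $[\psi_n(x)]_n=c+\gamma x_n$, we have $w_n=-c/(\gamma-1)<-1$.

Choose $\nu\in\mathbb C$ with $|\nu|=1$ and $\operatorname{Re}\nu=-1/w_n$, and put

$$\ell(x)\equiv1+\operatorname{Re}(\nu x_n).$$

For $0\le i<n$ we have $|x_n|\le b^{-i}\le1$ on $E_i$, so that $\ell\ge0$ there. Since $\ell(w)=0$, it follows that $\ell\ge0$ on every $E_i$.

We close the chain with a reflected copy of itself. Choose $\delta>0$ with $\eta(1+\delta)<1$, and let

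$$J(x)\equiv w-(1+\delta)\bar\nu e_n-x.$$

Then $J\circ J$ is the identity, and $\ell(J(x))=-\delta-\ell(x)$. Hence

$$\ell\ge0\ \text{ on }\bigcup_iE_i,\qquad\ell\le-\delta\ \text{ on }\bigcup_iJ(E_i).\tag{2.4}$$

Since $\|J(w)\|=1+\delta$, there is an index $k$ such that

$$\eta\|J(x)\|<1\quad\text{for }x\in E_k.\tag{2.5}$$

Let $K$ be the union of the cyclic list of sets

$$E_0,\ \dots,\ E_k,\ J(E_0),\ \dots,\ J(E_k).$$

They are pairwise disjoint by (2.3) and (2.4). Put $G_i\equiv\psi_{i+1}$ for $i<k$ and $G_k\equiv J$. Define $G$ to be $G_i$ near $E_i$ and $G_i\circ J$ near $J(E_i)$.

The affine map attached to each set of the list carries the *next* set onto $B$. In particular, every point of $K$ is regular for $G$. An affine map is its own linear model. Hence, by (2.2) and (2.5), every admissible step for $G$ from one set of the list ends in the interior of the next. In other words,

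$$(x,r)\mapsto x-G'(x)^{-1}\big[G(x)-\|G(x)\|\,r\big]$$

sends the compact set $K\times\eta B$ into the interior of $K$. This property and the regularity of the points of $K$ persist under small uniform changes of $G$ and $G'$ on $K$.

It remains to approximate $G$. By (2.3), we may apply Lemma 2.1 to $E_i$ and $E_{i+1}\cup\dots\cup E_k$ for $i=k-1,\dots,0$ in turn. The same can be done for the reflected sets, and the two results can be joined by (2.4).

One more application of Lemma 2.1 makes the polynomial map close, with its derivative, to $x-x^\circ$ on a distant ball $x^\circ+B$. By the contraction principle, it has a root in that ball, and it still has one after a small constant is subtracted. By Sard's theorem, this constant can be chosen so that all roots are nonsingular. Q.E.D.

THEOREM 2.3. *The conclusion of Lemma 2.2 holds*

(a) *in the Euclidean norm, if $\eta<\theta_n$;*

(b) *in the maximum norm, if $2\eta^n<1-\eta$, and in particular if $\eta\le1-(2\log n)/n$.*

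*Proof.* For (a), begin with

$$a=\frac{\sigma}{n+1},\qquad b^2=\frac{\sigma(n+\sigma)}{n+1},\qquad c=1+a.$$

Then $b>1$ and $b^2-a^2=nac$, and $ab^{n-1}=1$ by (1.2). If $z\in B$ and $t=|z_1|$, then

$$\|(c+az_1,bz_2,\dots,bz_n)\|^2\le(c+at)^2+b^2(1-t^2)=c^2+b^2+ac(2t-nt^2).$$

The right-hand side is largest at $t=1/n$, where it equals

$$\frac{(n+\sigma)^2}{n^2}+\frac{(n-1)\sigma(n+\sigma)}{n^2}=\theta_n^{-2}.\tag{2.6}$$

Since $\eta<\theta_n$, all of the hypotheses of Lemma 2.2 hold once $b$ and $c$ are increased slightly.

For (b), condition (2.1) reads $\max\{c+a,b\}<1/\eta$. Take $b$ slightly below $1/\eta$, then $a$ slightly above $b^{1-n}$, and then $c$ slightly above $1+a$. The sum $c+a$ is as close as we please to $1+2\eta^{n-1}$, which is less than $1/\eta$ by assumption. Finally, if $\eta\le1-(2\log n)/n$, then $2\eta^n\le2/n^2<1-\eta$. Q.E.D.

Theorem 2.3 shows that no rule for choosing the residuals can make the local theorem of [1] global when the forcing terms are bounded by some $\eta<\theta_n$. Since $\theta_4>\frac12$, this applies already in four unknowns to the forcing terms capped at $\frac12$ which are suggested in [1].

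In one variable, Hurley [6] constructed attracting cycles for Newton's method, and Plaza and Romero [10] did so for its relaxed form. McMullen [9] proved that no purely iterative rational algorithm is generally convergent in degree four or more. Those results concern the iteration of one map. Here a single system defeats all sequences of admissible steps at once.

## 3. Absence of traps at and above the threshold.

In this section, we show that no holomorphic map can improve on the piecewise affine construction of Theorem 2.3(a). We split a trap into cyclically permuted pieces, fill in analytic discs, and examine an ellipsoid of largest volume in the result. The norm is arbitrary unless stated otherwise.

A *cell* is the image of $B$ under an invertible complex affine map. For a matrix $M$ with induced norm $\|M\|\le\eta$, let

$$N_M(x)\equiv x-F'(x)^{-1}(I-M)F(x).$$

These maps are holomorphic wherever $F'$ is nonsingular, and $N\equiv N_0$ is Newton's map. If $x$ is regular, then $D(x)$ is a cell with center $N(x)$. Since $L_x(N_M(x))=MF(x)$, the Hahn–Banach theorem gives

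$$D(x)=\{N_M(x):\|M\|\le\eta\}.\tag{3.1}$$

LEMMA 3.1 (Earle and Hamilton [2]). *Let $V\subset\mathbb C^n$ be bounded, open and connected. If a holomorphic map sends $V$ into a compact subset of $V$, then it has a unique fixed point, and its iterates converge to that point uniformly on $V$.*

DEFINITION. A *disc family* is a continuous map $\varphi:[0,1]\times\Delta\to\mathbb C^n$ such that each $\varphi(\tau,\cdot)$ is holomorphic in the open disc and $\varphi(0,\cdot)$ is constant. Its *rim* is $\varphi([0,1]\times\partial\Delta)$. A set is *full* if it contains the image of every disc family whose rim it contains.

LEMMA 3.2. *If $F$ has a trap, then there are $p\ge2$ pairwise disjoint, nonempty, compact, full sets $T_j$ of regular points, indexed modulo $p$, such that $D(x)\subset T_{j+1}$ for all $x\in T_j$.*

*Proof.* Let $K$ be a trap and $U$ its interior. Since $N(x)$ is the center of $D(x)$, the compact set $N(K)$ lies in $U$. It therefore meets only finitely many components of $U$. As $N$ maps each component into a component, there is a cycle of distinct components $V_j$, indexed modulo some $p\ge1$, with $N(V_j)\subset V_{j+1}$. Moreover,

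$$N(\overline V_j)\subset U\cap\overline V_{j+1}=V_{j+1}.$$

By Lemma 3.1, the iterates of $N^p$ converge uniformly on $V_j$ to a fixed point $c_j\in V_j$ of $N^p$. A fixed point of $N$ would be a root in $K$, so $p\ge2$.

If $x\in V_j$, then the interior of $D(x)$ is a connected subset of $U$ which contains $N(x)$. Hence $D(x)\subset\overline V_{j+1}$. By (3.1) and continuity,

$$N_M(\overline V_j)\subset\overline V_{j+1}\quad\text{for }\|M\|\le\eta.\tag{3.2}$$

Choose closed balls $B_j\subset V_j$ centered at $c_j$, and a positive multiple $q$ of $p$ such that $N^q(\overline V_j)\subset B_j$ for all $j$. Choose $\rho,\delta>0$ such that $K$ is contained in

$$Y\equiv\{x:\|x\|\le\rho,\ |\det F'(x)|\ge\delta\},$$

and define

$$Y_j\equiv\{x:\ x,N(x),\dots,N^{q-1}(x)\in Y,\ N^q(x)\in B_j\}.$$

The sets $Y_j$ are compact and pairwise disjoint, and $\overline V_j\subset Y_j$. They contain no root, since a root in $Y_j$ would be fixed by $N$ and would lie in $B_j\subset K$.

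Let $T_j$ be the set of all $x\in Y_j$ such that

$$N_{M_k}\circ\dots\circ N_{M_1}(x)\in Y_{j+k}$$

for all $k\ge1$ and all matrices $M_1,\dots,M_k$ of norm at most $\eta$. This set is compact, and it contains $\overline V_j$ by (3.2). By (3.1), $D(x)\subset T_{j+1}$ for $x\in T_j$.

It remains to prove fullness. Let $\varphi$ be a disc family with rim in $Y$. The maximum principle gives $\|\varphi\|\le\rho$. The winding number of $\det F'(\varphi(\tau,\cdot))$ along $\partial\Delta$ is continuous in $\tau$ and vanishes at $\tau=0$. Hence this function has no zero in $\Delta$, and its modulus is at least $\delta$ by the minimum principle. Thus $Y$ is full, and each $N_M\circ\varphi$ is again a disc family.

If the rim of $\varphi$ lies in $Y_j$, apply this conclusion to $\varphi,N\circ\varphi,\dots,N^{q-1}\circ\varphi$ in turn. Then apply the maximum principle to $\|N^q\circ\varphi-c_j\|$. This shows that $Y_j$ is full.

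Finally, let the rim of $\varphi$ lie in $T_j$. By induction on $k$, the map $N_{M_k}\circ\dots\circ N_{M_1}\circ\varphi$ is a disc family whose rim, and hence whose image, lies in $Y_{j+k}$. Therefore $T_j$ is full. Q.E.D.

The next lemma uses fullness to find cells in $T_{j+1}$ which may be larger than $D(x)$.

LEMMA 3.3. *Let the sets $T_j$ be as in Lemma 3.2. Assume that $x+\zeta v\in T_j$ for all $\zeta\in\Delta$, and let*

$$R=R(x,v)\equiv\exp\left[\frac1{2\pi}\int_0^{2\pi}\log\|F(x+e^{it}v)\|\,dt\right].$$

*Then*

$$\{y:\|L_x(y)\|\le\eta R\}\subset T_{j+1}.\tag{3.3}$$

*Moreover, there exists $\beta\in\mathbb C$ such that*

$$\|F(x)\|\le R,\qquad\|F'(x)v-\beta F(x)\|\le R,\tag{3.4}$$

*and, if the norm is Euclidean,*

$$\|F(x)\|^2+\|F'(x)v-\beta F(x)\|^2\le R^2.\tag{3.5}$$

*Proof.* The function $\log\|F(x+\tau e^{it}v)\|$ is Lipschitz in $(\tau,t)$ for $0\le\tau\le1$. Hence its Fourier coefficients $u_k(\tau)$ with respect to $t$ are continuous, and $\sum k^2|u_k(\tau)|^2$ is bounded uniformly in $\tau$. By the Cauchy–Schwarz inequality, the series in

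$$\omega(\tau,\zeta)\equiv\exp\Big[u_0(\tau)+2\sum_{k\ge1}u_k(\tau)\zeta^k\Big]$$

converges uniformly on $[0,1]\times\Delta$. The function $\omega(0,\cdot)$ is constant, $\omega(1,0)=R$, and

$$|\omega(\tau,\zeta)|=\|F(x+\tau\zeta v)\|\quad\text{for }|\zeta|=1.$$

Given $r$ with $\|r\|\le\eta$, define a disc family by

$$\varphi(\tau,\zeta)\equiv z-F'(z)^{-1}\big[F(z)-\omega(\tau,\zeta)r\big],\qquad z=x+\tau\zeta v.$$

If $|\zeta|=1$, then $\varphi(\tau,\zeta)\in D(z)\subset T_{j+1}$. Since $T_{j+1}$ is full, it contains $\varphi(1,0)$, which is the solution $y$ of $L_x(y)=Rr$. This proves (3.3).

The holomorphic function $R\,F(x+\zeta v)/\omega(1,\zeta)$ has norm $R$ on $\partial\Delta$. Its first two Taylor coefficients are $F(x)$ and $F'(x)v-\beta F(x)$, where $\beta=\partial_\zeta\omega(1,0)/R$. Cauchy's estimates give (3.4), and Parseval's identity gives (3.5). Q.E.D.

LEMMA 3.4. *Let the norm be Euclidean, and let $L$ be an affine map whose linear part $A$ satisfies $|\det A|\ge1$. Assume that the minimum of $\|L\|$ over $B$ exceeds one and is attained at $-u$, where $\|u\|=1$. Let $f\equiv L(u/n)$, let $P$ be the orthogonal projector onto $f^\perp$, and put*

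$$S\equiv\|f\|^2,\qquad Q\equiv\max\{\|PAv\|^2:\ v\perp u,\ \|v\|^2=1-n^{-2}\}.$$

*Then $S+Q>\theta_n^{-2}$.*

*Proof.* Write $L(-u)=me$ with $m>1$ and $\|e\|=1$. The gradient of $\frac12\|L\|^2$ at $-u$ is $mA^*e\neq0$. The first-order condition for a minimum over $B$ therefore gives $A^*e=au$ with $a>0$. Setting $s\equiv(n+1)a$, we obtain

$$X\equiv e^*f=m+a\Big(1+\frac1n\Big)>\frac{n+s}{n},\qquad S\ge X^2.\tag{3.6}$$

Since $e^*A=au^*$, the matrix $A$ maps $u^\perp$ into $e^\perp$. The singular values of this restriction have product $|\det A|/a\ge1/a$. The restriction of $P$ to $e^\perp$ has the singular values $1$, repeated $n-2$ times, and $X/\sqrt S$. Hence the $n-1$ singular values of $PA$ on $u^\perp$ have product at least $X/(a\sqrt S)$. The largest of them is at least their geometric mean, so that

$$SQ^{n-1}\ge(1-n^{-2})^{n-1}\,\frac{(n+1)^2}{s^2}\,X^2.\tag{3.7}$$

Let

$$S_0\equiv\frac{(n+\sigma)^2}{n^2},\qquad Q_0\equiv\frac{(n-1)\sigma(n+\sigma)}{n^2},\qquad\xi\equiv\frac{n+s}{n+\sigma}.$$

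By (2.6), $S_0+Q_0=\theta_n^{-2}$. By (1.2), $Q_0^{n-1}=(1-n^{-2})^{n-1}(n+1)^2/\sigma^2$. Thus (3.6) and (3.7) give

$$\frac S{S_0}>\xi^2,\qquad\frac S{S_0}\Big(\frac Q{Q_0}\Big)^{n-1}>\Big(\frac{\xi\sigma}{s}\Big)^2.$$

Using $t-1\ge\log t$,

$$\begin{aligned}S+Q-\theta_n^{-2}&\ge S_0\log\frac S{S_0}+Q_0\log\frac Q{Q_0}\\&=\frac{n+\sigma}{n^2}\left[n\log\frac S{S_0}+\sigma\log\Big(\frac S{S_0}\Big(\frac Q{Q_0}\Big)^{n-1}\Big)\right]\\&>\frac{2(n+\sigma)}{n^2}\left[(n+\sigma)\log\xi-\sigma\log\frac s\sigma\right].\end{aligned}$$

Now $\xi$ is the mean of $1$ and $s/\sigma$ with weights $n$ and $\sigma$. By the concavity of the logarithm, the last bracket is nonnegative. Q.E.D.

THEOREM 3.5. *Let the norm be Euclidean. If an entire map $F:\mathbb C^n\to\mathbb C^n$ has a trap for $\eta$, then $\eta<\theta_n$.*

*Proof.* Take the sets $T_j$ of Lemma 3.2. The affine maps which send $B$ into one of them form a compact set. Some of these maps are invertible, because each $D(x)$ is a cell. Hence, among the cells contained in one of the $T_j$, there is one of largest volume.

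An invertible affine change of the unknowns preserves (1.1), the properties in Lemma 3.2, and ratios of volumes. We may therefore assume that this cell is $B$ and that $B\subset T_0$.

For $x\in B$, let $y(x)$ minimize $\|L_x\|^2$ over $B$. This function is strictly convex, so $y(x)$ is unique and depends continuously on $x$. The unconstrained minimizer $N(x)$ lies in $T_1$, which is disjoint from $B$. Hence $\|y(x)\|=1$. By Brouwer's theorem, there is a point $x\in B$ with

$$x=-y(x)/n.$$

Fix this point. Let $u\equiv-y(x)$, and let $P$ be the orthogonal projector onto $F(x)^\perp$. Choose $v$ to maximize $\|PF'(x)v\|$ subject to $v\perp u$ and $\|v\|^2=1-n^{-2}$. Then $x+\zeta v\in B$ for all $\zeta\in\Delta$, so Lemma 3.3 applies. Let $R=R(x,v)$ and

$$L\equiv L_x/(\eta R),\qquad A\equiv F'(x)/(\eta R).$$

By (3.3), the cell $L^{-1}(B)$ lies in $T_1$. It is disjoint from $B$, so $\|L\|>1$ on $B$. Its volume does not exceed that of $B$, so $|\det A|\ge1$. By Lemma 3.4 and (3.5),

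$$\theta_n^{-2}<\frac{\|F(x)\|^2+\|PF'(x)v\|^2}{\eta^2R^2}\le\eta^{-2},$$

where we have used $PF'(x)v=P[F'(x)v-\beta F(x)]$. Q.E.D.

Theorems 2.3(a) and 3.5 together determine the Euclidean threshold, including the behavior at $\eta=\theta_n$.

The idea that sufficiently large perturbations force the pieces of an attracting cycle to collide is due to Sumi [12]. The study of attracting sets under random holomorphic perturbation goes back to Fornæss and Sibony [5]. The fullness argument is a form of the classical continuity principle of Hartogs, the function $\omega$ is the usual outer function, and the use of an ellipsoid of largest volume follows John [7].

Since [1] allows any norm, we also show that every norm has a threshold below one.

THEOREM 3.6. *In any norm on $\mathbb C^n$, an entire map can have a trap for $\eta$ only if*

$$\eta^{2n}\le n(2n-1)(1-\eta)^2.\tag{3.8}$$

*In particular, there are no traps for $\eta\ge1-1/(3n)$.*

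*Proof.* We use the following inequalities. Let $C=-C$ be a convex body in $\mathbb R^{2n}$, let $H$ be a two-dimensional subspace, and let $P$ be the orthogonal projector onto $H^\perp$. Then

$$\operatorname{vol}C\le\operatorname{vol}_2(C\cap H)\,\operatorname{vol}_{2n-2}(PC)\le\binom{2n}2\operatorname{vol}C.\tag{3.9}$$

The first holds because the central section is the largest one parallel to $H$. The second is due to Rogers and Shephard [11].

As in the proof of Theorem 3.5, assume that $B\subset T_0$ is a cell of largest volume. Put

$$R\equiv\max_{v\in B}R(0,v),\qquad C_1\equiv F'(0)B,\qquad C_2\equiv RB,\qquad H\equiv\mathbb C\,F(0).$$

By (3.3) and maximality, $\eta^{2n}\operatorname{vol}C_2\le\operatorname{vol}C_1$. By (3.4), $PC_1\subset PC_2$ and $F(0)\in C_2$.

Since $D(0)$ misses $B$, the point $-(1-\eta)F(0)$ is not in $C_1$. But $C_1\cap H$ is a disc centered at the origin, so $C_1\cap H\subset(1-\eta)(C_2\cap H)$. By (3.9),

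$$\operatorname{vol}C_1\le(1-\eta)^2\,n(2n-1)\operatorname{vol}C_2,$$

and (3.8) follows. If $\eta\ge1-1/(3n)$, then the left side of (3.8) is at least $4/9$ and the right side is less than $2/9$. Q.E.D.

By Theorems 2.3(b) and 3.6, the threshold for the maximum norm lies between $1-(2\log n)/n$ and $1-1/(3n)$. Its exact value is left open. Thus no fixed $\eta<1$ excludes traps in all dimensions in the maximum norm, whereas $\eta=1/\sqrt2$ does so in the Euclidean norm.

## 4. Applications.

When there are no traps, no knowledge of $F$ is needed to exploit the freedom in (1.1). Given a regular point $x_0$, consider the iteration

$$F'(x_k)(x_{k+1}-x_k)=-F(x_k)+\eta\|F(x_k)\|\,w_k,\tag{4.1}$$

where the $w_k$ are independent and uniformly distributed in $B$. Equivalently, $x_{k+1}$ is uniformly distributed in $D(x_k)$. The points which are not regular lie in a proper analytic subset of $\mathbb C^n$, so almost surely all of the iterates are regular.

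THEOREM 4.1. *Let $F$ be entire and $x_0$ regular. Assume that the norm is Euclidean and $\theta_n\le\eta<1$, or that the norm is arbitrary and $1-1/(3n)\le\eta<1$. Then, with probability one, the sequence (4.1) is unbounded or has a root as a limit point. If all roots are nonsingular, then with probability one it is unbounded or converges to a root. In the Euclidean norm, both conclusions fail for some polynomial system and some $x_0$ whenever $\eta<\theta_n$.*

*Proof.* Let $\Pi(z,W)$ be the probability that a step from $z$ ends in $W$. Let $\mathcal W$ be the countable family which consists of the open balls with rational centers and radii, together with their complements. By the conditional Borel–Cantelli lemma, the following statement holds almost surely for all $V,W\in\mathcal W$ simultaneously:

(∗) If $\Pi(z,W)$ is bounded away from zero for regular $z\in V$, and the sequence visits $V$ infinitely often, then it visits $W$ infinitely often.

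Suppose that a bounded sequence satisfies (∗) and that its set $\Omega$ of limit points contains no root. Let $x\in\Omega$. For regular $z$,

$$\operatorname{vol}D(z)=\frac{(\eta\|F(z)\|)^{2n}}{|\det F'(z)|^2}\operatorname{vol}B.$$

If $F'(x)$ were singular, this volume would tend to infinity as $z\to x$. Then (∗) would force the sequence to leave every ball. Hence $x$ is regular.

Let $W\in\mathcal W$ be a ball whose closure lies in the interior of $D(x)$. For $z$ near $x$, the set $D(z)$ contains $W$ and has bounded volume. By (∗), the sequence visits $W$ infinitely often. Since $\Omega$ is closed, $D(x)\subset\Omega$. Thus $\Omega$ is a trap, contrary to Theorem 3.5 or Theorem 3.6.

If a nonsingular root is a limit point, then the sequence converges to it by [1, Thm. 2.3], applied in $\mathbb R^{2n}$. The last assertion follows from Theorem 2.3(a). Q.E.D.

When the roots are nonsingular, the large forcing term need not cost the quadratic rate. At each stage, draw a trial point by (4.1). Replace it by $N(x_k)$ whenever $F'(N(x_k))$ is nonsingular and

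$$\|F(N(x_k))\|\le\tfrac12\min_{i\le k}\|F(x_i)\|,$$

and stop if a root is reached. If there are finitely many replacements, the proof above applies, with (∗) stated for the trial points. If there are infinitely many, a bounded sequence has a root as a limit point. In either case almost every bounded sequence converges to a root. There are then arbitrarily late iterates at which $\|F\|$ is the smallest so far. From a sufficiently late one onward, every step is a Newton step.

In contrast to Sumi's theorem for one polynomial, the alternative of unbounded iterates cannot be removed from Theorem 4.1. Take $F(z)=(z_1^4-1,z_2^4-1)$ and the Euclidean norm. A step with residual $r$ is

$$z_j^+=\tfrac34z_j+\frac{1+r_j}{4z_j^3},\qquad j=1,2.$$

Let the coordinates of $z$ have moduli $m\ge2$ and $M=tm$, where $t\ge10$. Then $0.9M^4\le\|F(z)\|\le1.1M^4$, so the larger coordinate has new modulus between $2$ and $2M$.

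The smaller coordinate has new modulus at most $2Mt^2$ only if its residual lies in a certain disc of radius $8M^4/t$. The density of that residual is at most $2/(\pi\eta^2\|F(z)\|^2)$, so this event has probability at most $160/(\eta t)^2$. Otherwise both new moduli are at least $2$, and their ratio is at least $t^2$. Summing these probabilities over successive steps shows that the iterates tend to infinity with probability close to one when the initial ratio $t$ is large.

Theorem 4.1 gives no bound on the number of iterations. It also makes no claim about the residuals left by a particular linear solver. The failure in Theorem 2.3, on the other hand, applies to every solver.

## Appendix: Real systems.

For real systems with real steps, Theorem 3.5 has no analogue even in two unknowns. Fix any $\eta\in(0,1)$ and use the Euclidean norm on $\mathbb R^2$. Identify the range with $\mathbb C$, and for a positive integer $m$ define, in polar coordinates $(\rho,\alpha)$,

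$$F(x)\equiv\exp\big(m^2[\,2\rho+i(\alpha+2m\log\rho)\,]\big).$$

This map is smooth and nonzero away from the origin. If a step $s$ has radial and tangential components $s_\rho$ and $s_\alpha$, then

$$\frac{F(x)+F'(x)s}{F(x)}=1+2m^2s_\rho+\frac{im^2}{\rho}(s_\alpha+2ms_\rho).$$

In particular, $F'(x)$ is nonsingular.

Let $K$ be the annulus $(1-\eta)/2\le\rho\le2$, and put $h\equiv-2m^2s_\rho$. Every admissible step from $K$ has $|h-1|\le\eta$ and $s_\alpha=h/m+O(m^{-2})$. Hence, uniformly over all such steps,

$$\|x+s\|^2-\rho^2=\frac{h(h-\rho)}{m^2}+O(m^{-3}).$$

For large $m$, this change is small throughout $K$. It is positive if $\rho\le3(1-\eta)/4$ and negative if $\rho\ge(3+\eta)/2$. Thus every admissible step from $K$ ends in the interior of $K$.

Now modify $F$ smoothly inside the inner circle so that $F(x)=x$ near the origin. Approximate the result, with its first derivatives, by real polynomials on the disc $\rho\le2$. This gives a real polynomial system which has both a nonsingular root and a trap for $\eta$.
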